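\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\setR}{\mathbf{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\level}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\set}{\lbrace}{\rbrace}
\DeclarePairedDelimiterX{\innerp}[2]{\langle}{\rangle}{#1, #2}

\title{A sharp jump inequality for the iterates of the fast iterative shrinkage-thresholding algorithm in single and multi-objective convex optimization}
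\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast iterative shrinkage-thresholding algorithm (FISTA) and its multi-objective version are standard tools for convex-composite optimization.
Their iterates are now known to converge.
However, the proofs are qualitative, and no uniform rate of convergence can exist.
In this work, we determine how often the iterates can move.
If they stay within distance~$D$ of the initial point, then each coordinate makes at most~$2D^2/\varepsilon^2$ jumps of size~$\varepsilon$ during the whole infinite run, where a jump may take any number of iterations.
For one objective, $D$ can be taken as twice the initial distance to the solution set.
The bound does not depend on the dimension, the objectives, their number, or the momentum hyperparameters, and it covers the classical momentum factor.
For an arbitrary seminorm, it is multiplied by the square of the $2$-summing norm; in particular, the iterates make at most~$2nD^2/\varepsilon^2$ Euclidean jumps in~$\setR^n$.
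We also show that the method can be made to follow any piecewise smooth self-contracted curve on a sphere.
It follows that our bound, including its constant, is asymptotically the exact worst case for every seminorm of finitely many coordinates.
\end{abstract}

\section{Introduction} \label{sec:intro}
Let~$\Hil$ be a real Hilbert space, for instance~$\setR^n$.
This paper concerns the problem
\begin{equation} \label{eq:MOP}
    \min_{x \in \Hil} \quad F(x) \coloneqq (F_1(x), \dots, F_m(x))^\top, \qquad F_i \coloneqq f_i + g_i,
\end{equation}
where every~$f_i \colon \Hil \to \setR$ is convex with an $L$-Lipschitz gradient, and every~$g_i \colon \Hil \to \setR \cup \set{\infty}$ is closed, proper, and convex.
We allow any~$m \ge 1$, so ordinary convex-composite minimization is included.

For~$m = 1$, the method of \citet{Nesterov1983} and its proximal form FISTA~\citep{Beck2009} reduce the objective gap at the rate~$O(1/k^2)$.
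\citet{Tanabe2023} obtained the same rate for~$m \ge 2$ in terms of a merit function.
The behavior of the iterates~$x^k$ themselves took much longer to understand.
\citet{Chambolle2015} proved their convergence after modifying the momentum.
\citet{Tanabe2022}, whose work is our starting point, introduced the factor~$t_{k+1} = \sqrt{t_k^2 - a t_k + b} + 1/2$ and proved convergence to a weak Pareto solution for any~$m$ when~$a > 0$.
The critical case~$a = 0$, which contains the classical factor, was settled for~$m = 1$ by \citet{Jang2025} and \citet{Bot2025}, and multi-objective versions were given by \citet{Yin2025} and \citet{Huang2026}.
In infinite dimensions, the convergence may be only weak~\citep{Bauschke2026}.
Below the critical damping, the continuous-time model may fail to converge~\citep{Morteza2026}.

These convergence proofs show that two accumulation points must coincide, and they do not say how the limit is approached.
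Yet this is what matters in the application emphasized by \citet{Tanabe2022}, namely active set identification~\citep{Sun2019}.
How many times can a coordinate appear to have settled at zero and then leave again?
One cannot answer such questions with a uniform rate: on the functions~$\delta(x - 1)^2$ with small~$\delta > 0$, the iterates stay near~$x^0 = 0$ for an arbitrarily long time.
Martingales and ergodic averages have no uniform rates either.
There, the accepted quantitative form of convergence is a \emph{jump inequality}, which bounds the number of disjoint time intervals over which the sequence moves by~$\varepsilon$~\citep{Lepingle1976,Bourgain1989,Jones1998}.
Such a bound is stronger than a rate of metastability~\citep{Kohlenbach2014}.

Without momentum, two tools are available.
First, proximal gradient sequences are self-contracted~\citep{Boehm2020}, and therefore have length at most a constant times their diameter in~$\setR^n$~\citep{Manselli1991,Daniilidis2015,Gupta2021}.
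The constants in these works grow at least exponentially with~$n$.
Second, Fej\'er monotonicity gives rates of metastability in terms of covering numbers~\citep{Kohlenbach2018}, which are again exponential in~$n$.
Accelerated sequences are neither self-contracted nor Fej\'er monotone, and the critical continuous-time trajectories can have infinite length~\citep{Ryu2026}.
To our knowledge, no uniform bound on the number of jumps of FISTA has been published, even for one smooth objective.

This paper proves such a bound and shows that it is exact.
Let~$\norm{x^k - x^0} \le D$ for all~$k$; the usual assumption on~\eqref{eq:MOP} provides an explicit~$D$.
For a seminorm~$\nu$, let~$J_\varepsilon(\nu)$ be the number of $\varepsilon$-jumps of~$\set{x^k}$ measured by~$\nu$, and let~$\pi_2(\nu)$ be its $2$-summing norm.
We show that
\begin{equation} \label{eq:intro}
    J_\varepsilon(\nu) \le \frac{2 \pi_2(\nu)^2 D^2}{\varepsilon^2}
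\end{equation}
for all~$m$ and all hyperparameters~$(a, b)$, including~$a = 0$.
Here~$\pi_2(\nu)^2$ equals~$1$ for a single coordinate and~$n$ for the Euclidean norm of~$\setR^n$.
The inequality implies the convergence of the iterates without any compactness argument.
It also limits the number of mistakes made in identifying a support, with no nondegeneracy or growth condition.
Conversely, for every seminorm of finitely many coordinates and every~$(a, b)$ with~$a < 1$, the right-hand side of~\eqref{eq:intro} is the asymptotic worst case as~$\varepsilon \to 0$, already for one smooth objective.
For a single coordinate, the upper and lower bounds differ by at most two jumps.
Thus, neither the choice of momentum nor the number of objectives affects the worst-case oscillation.

The proof combines two earlier ideas.
As in the theory of self-contracted curves, we use later iterates as comparison points.
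As in \citet{Jang2025} and \citet{Bot2025}, we subtract the estimates for two comparison points.
The new step is to keep the slacks of the convexity inequalities in the energy estimate.
They control the total variation of the past trajectory in the direction of any future increment, and this forces disjoint increments to be almost orthogonal on average.

The rest of the paper is arranged as follows.
Section~\ref{sec:prelim} fixes the notation and describes the method.
Section~\ref{sec:upper} proves~\eqref{eq:intro} and its consequences, and Section~\ref{sec:lower} constructs the worst-case problems.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries} \label{sec:prelim}
\subsection{Definitions and notations}
Inequalities between vectors of~$\setR^m$, strict or not, are understood componentwise.
We write~$\dom F$ for the set where all~$F_i$ are finite, and~$\level_F(c) \coloneqq \set{x \in \Hil \mid F(x) \le c}$.
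A point~$x^\ast$ is \emph{weakly Pareto optimal} if no~$x$ satisfies~$F(x) < F(x^\ast)$, and~$X^\ast$ denotes the set of such points.

Given a sequence~$\set{x^k} \subseteq \Hil$, we call~$d^1, \dots, d^N$ \emph{disjoint increments} if
\[
    d^j = x^{q_j} - x^{p_j} \quad \text{with} \quad 0 \le p_1 < q_1 \le p_2 < q_2 \le \dots \le p_N < q_N.
\]
For a seminorm~$\nu$ on~$\Hil$ and~$\varepsilon > 0$, the \emph{jump number}~$J_\varepsilon(\nu)$ is the supremum of all~$N$ for which there are disjoint increments with~$\nu(d^j) \ge \varepsilon$ for~$j = 1, \dots, N$.
The sequence is Cauchy with respect to~$\nu$ exactly when~$J_\varepsilon(\nu) < \infty$ for all~$\varepsilon > 0$.

A finite family~$\zeta^1, \dots, \zeta^r \in \Hil$ is a \emph{Bessel family} if~$\sum_j \innerp{\zeta^j}{\xi}^2 \le \norm{\xi}^2$ for all~$\xi \in \Hil$.
Since an operator and its adjoint have the same norm, this is equivalent to
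\begin{equation} \label{eq:Bessel}
    \norm[\Big]{\sum_{j=1}^r \lambda_j \zeta^j}^2 \le \sum_{j=1}^r \lambda_j^2 \quad \text{for all } \lambda \in \setR^r.
\end{equation}
The \emph{$2$-summing norm}~\citep{Pietsch1967} of~$\nu$ is defined by
\[
    \pi_2(\nu)^2 \coloneqq \sup \set[\Big]{\sum_{j=1}^r \nu(\zeta^j)^2 \Bigm| \zeta^1, \dots, \zeta^r \text{ is a Bessel family}}.
\]
If~$\nu(x) = \norm{Ax}$ for a bounded linear map~$A$ between Hilbert spaces, then~$\pi_2(\nu)$ is the Frobenius (Hilbert--Schmidt) norm~$\norm{A}_{\mathrm{F}}$.
Indeed, with an orthonormal basis~$\set{e^i}$ of the target space, we have~$\sum_j \norm{A\zeta^j}^2 = \sum_i \sum_j \innerp{\zeta^j}{A^\ast e^i}^2 \le \norm{A}_{\mathrm{F}}^2$, and orthonormal families approach equality.
In particular, $\pi_2(\abs{\innerp{\xi}{\cdot}}) = \norm{\xi}$, and the Euclidean norm of~$\setR^n$ has~$\pi_2 = \sqrt{n}$.

\subsection{The accelerated proximal gradient method with a general momentum factor}
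Fix~$\ell > 0$ with~$\ell \ge L$.
For~$x \in \dom F$ and~$y \in \Hil$, the function
\[
    \varphi(z; x, y) \coloneqq \max_{i = 1, \dots, m} \left[ \innerp{\nabla f_i(y)}{z - y} + g_i(z) + f_i(y) - F_i(x) \right] + \frac{\ell}{2} \norm{z - y}^2
\]
is closed, proper, and $\ell$-strongly convex in~$z$, so it has a unique minimizer.
Algorithm~\ref{alg:main} is the method of \citet{Tanabe2022}, run without a stopping test.

\begin{algorithm}[hbtp]
    \caption{Accelerated proximal gradient method for~\eqref{eq:MOP}}
    \label{alg:main}
    \begin{algorithmic}[1]
        \Require $x^0 = y^1 \in \dom F$, $a \in [0, 1]$, $b \in [a^2/4, 1/4]$.
        \State $t_1 \gets 1$
        \For{$k = 1, 2, \dots$}
        \State $x^k \gets \argmin_z \varphi(z; x^{k-1}, y^k)$
        \State $t_{k+1} \gets \sqrt{t_k^2 - a t_k + b} + 1/2$
        \State $\gamma_k \gets (t_k - 1)/t_{k+1}$
        \State $y^{k+1} \gets x^k + \gamma_k (x^k - x^{k-1})$
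        \EndFor
    \end{algorithmic}
\end{algorithm}

When~$m = 1$, the choice~$(a, b) = (0, 1/4)$ is FISTA, and~$b = a^2/4$ gives the factors of \citet{Chambolle2015}.
We also admit~$a = 1$, for which~$t_k \equiv 1$ and there is no momentum.
The following standard assumption will be used only to bound the iterates.

\begin{assumption}[\citealp{Tanabe2022}] \label{asm:bound}
    Every~$x \in \level_F(F(x^0))$ admits~$x^\ast \in X^\ast$ with~$F(x^\ast) \le F(x)$, and
    \[
        R \coloneqq \sup_{F^\ast \in F(X^\ast \cap \level_F(F(x^0)))} \ \inf_{z \in F^{-1}(\set{F^\ast})} \norm{z - x^0}^2 < \infty.
    \]
\end{assumption}

For~$m = 1$, it says that a minimizer exists, and~$R$ is the squared distance from~$x^0$ to~$X^\ast$.

Put~$v^0 \coloneqq 0$, $\gamma_0 \coloneqq 0$, $t_0 \coloneqq 1$, and, for~$k \ge 1$,
\begin{align*}
    v^k &\coloneqq x^k - x^{k-1}, &
    h_k(z) &\coloneqq \tfrac{1}{2} \left( \norm{y^k - z}^2 - \norm{x^k - z}^2 \right), \\
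    \sigma_k(z) &\coloneqq \min_{i} [F_i(x^k) - F_i(z)], &
    \delta_k &\coloneqq -h_k(x^{k-1}) = \tfrac{1}{2} \left( \norm{v^k}^2 - \gamma_{k-1}^2 \norm{v^{k-1}}^2 \right).
\end{align*}
Note that~$h_k$ is affine with gradient~$x^k - y^k$.
The next one-step estimates go back to \citet{Tanabe2023}; we include the proof since we work in a Hilbert space.

\begin{lemma} \label{lem:step}
    For all~$k \ge 1$, $z \in \dom F$, and~$i = 1, \dots, m$, we have
    \[
        \sigma_k(z) \le \ell h_k(z) \quad \text{and} \quad F_i(x^{k-1}) - F_i(x^k) \ge \ell \delta_k.
    \]
\end{lemma}
\begin{proof}
    Write~$\varphi(z) \coloneqq \varphi(z; x^{k-1}, y^k)$ and~$\psi(z) \coloneqq \max_i [F_i(z) - F_i(x^{k-1})]$.
    The descent lemma, the strong convexity of~$\varphi$, and the convexity of the~$f_i$ give, in this order,
    \[
        \psi(x^k) \le \varphi(x^k) \le \varphi(z) - \frac{\ell}{2} \norm{z - x^k}^2 \le \psi(z) + \ell h_k(z).
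    \]
    An index attaining the maximum in~$\psi(z)$ shows that~$\psi(x^k) - \psi(z) \ge \sigma_k(z)$, which proves the first claim.
    The second is the case~$z = x^{k-1}$ of the displayed inequality.
\end{proof}

\section{The jump inequality and quantitative convergence of the iterates} \label{sec:upper}
The goal of this section is the following theorem.

\begin{theorem} \label{thm:upper}
    Let~$\set{x^k}$ be generated by Algorithm~\ref{alg:main}.
    \begin{enumerate}
        \item Under Assumption~\ref{asm:bound}, $\norm{x^k - x^0} \le 2\sqrt{R}$ for all~$k$.
        \item Suppose that~$\norm{x^k - x^0} \le D$ for all~$k$, and let~$\nu$ be a seminorm with~$\pi_2(\nu) < \infty$.
        Then any disjoint increments~$d^1, \dots, d^N$ satisfy
        \begin{equation} \label{eq:main}
            \sum_{i=1}^N \sum_{j=1}^N \abs{\innerp{d^i}{d^j}} \le 2 N D^2 \quad \text{and} \quad \sum_{j=1}^N \nu(d^j) \le \sqrt{2N} \, \pi_2(\nu) D.
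        \end{equation}
        Consequently, $J_\varepsilon(\nu) \le 2 \pi_2(\nu)^2 D^2 / \varepsilon^2$ for all~$\varepsilon > 0$.
    \end{enumerate}
\end{theorem}

The first sum in~\eqref{eq:main} has~$N^2$ terms but is only of order~$N$, as it would be for orthogonal increments.
Together, the two parts give at most~$8R/\varepsilon^2$ jumps in each coordinate, and at most~$8nR/\varepsilon^2$ Euclidean jumps in~$\setR^n$.

The proof rests on three lemmas.
The first concerns the momentum factor and the quantities
\[
    S_k \coloneqq \sum_{r=1}^k t_r \quad (S_0 = 0) \quad \text{and} \quad B_k \coloneqq S_k - t_k^2.
\]

\begin{lemma} \label{lem:t}
    The following statements hold for all~$k \ge 1$.
    \begin{enumerate}
        \item $1 \le t_k \le t_{k+1}$, $t_k \le k$, and~$0 \le \gamma_k < 1$. If~$a < 1$, then~$t_{k+1} - t_k \to (1 - a)/2$.
        \item $0 \le \gamma_k^2 B_{k+1} \le B_k$.
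        \item $\gamma_k^2 S_k \le (t_k - 1)^2 + B_k$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i): We have~$t_{k+1} = \sqrt{(t_k - a/2)^2 + b - a^2/4} + 1/2$.
    Hence~$t_{k+1} \ge t_k + (1 - a)/2$, and the difference of the two sides tends to zero if~$t_k \to \infty$.
    Also, $t_{k+1} \le \sqrt{t_k^2 + 1/4} + 1/2 \le t_k + 1$.

    (ii): Squaring the recursion gives~$B_{k+1} - B_k = t_k^2 - t_{k+1}^2 + t_{k+1} = a t_k + 1/4 - b \ge 0$.
    As~$B_1 = 0$, we get~$B_k \ge 0$, that is, $S_{k-1} \ge t_k(t_k - 1)$.
    Together with~$k - 1 \ge t_k - 1$, this yields
    \[
        B_k = a S_{k-1} + \left( \tfrac{1}{4} - b \right)(k - 1) \ge (t_k - 1)(B_{k+1} - B_k).
    \]
    Therefore, $B_k \ge (1 - 1/t_k) B_{k+1} \ge \gamma_k^2 B_{k+1}$.

    (iii): Use~$S_k = t_k^2 + B_k$, $\gamma_k t_k \le t_k - 1$, and~$\gamma_k \le 1$.
\end{proof}

The numbers~$\delta_k$ may be negative.
However, since~$\gamma_r \le 1$, their sums satisfy
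\begin{equation} \label{eq:sum delta}
    \sum_{r=p+1}^q \delta_r \ge -\frac{1}{2} \gamma_p^2 \norm{v^p}^2 \quad \text{for all } q \ge p \ge 0.
\end{equation}
For~$1 \le k \le p$, we introduce the slack
\[
    E_{k,p}(z) \coloneqq h_k(z) - \sum_{r=k+1}^p \delta_r.
\]
Lemma~\ref{lem:step} gives~$\ell h_k(z) \ge \sigma_k(z) \ge \sigma_p(z) + \ell \sum_{r=k+1}^p \delta_r$ for~$z \in \dom F$.
Thus,
\begin{equation} \label{eq:slack}
    E_{k,p}(z) \ge \sigma_p(z)/\ell, \quad \text{and in particular} \quad E_{k,p}(x^p) \ge 0.
\end{equation}
The last inequality is the only property of~$F$ needed for Theorem~\ref{thm:upper}~(ii), which explains why~$m$ plays no role.

We also use the points~$w^0 \coloneqq x^0$ and~$w^k \coloneqq x^{k-1} + t_k v^k$, so that
\begin{equation} \label{eq:average}
    x^k = \left( 1 - \frac{1}{t_k} \right) x^{k-1} + \frac{1}{t_k} w^k.
\end{equation}
The definition of~$y^k$ shows that~$w^{k-1} = x^{k-1} + (t_{k-1} - 1) v^{k-1} = x^{k-1} + t_k (y^k - x^{k-1})$.
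Hence, for~$k \ge 1$,
\begin{equation} \label{eq:w diff}
    w^k - w^{k-1} = t_k (x^k - y^k) = t_k v^k - (t_{k-1} - 1) v^{k-1}.
\end{equation}
The next lemma is a form of the energy estimates of \citet[Section~3]{Tanabe2022} and \citet[Lemma~4.1]{Huang2026} in which the slacks are retained.

\begin{lemma} \label{lem:energy}
    For all~$p \ge 1$ and~$z \in \Hil$, we have
    \[
        2 \sum_{k=1}^p t_k E_{k,p}(z) + \norm{w^p - z}^2 + B_p \norm{v^p}^2 \le \norm{x^0 - z}^2.
    \]
\end{lemma}
\begin{proof}
    Apply the identity
    \[
        \norm{x + t(y - x) - z}^2 = t \norm{y - z}^2 + t(t - 1) \norm{y - x}^2 - (t - 1) \norm{x - z}^2
    \]
    with~$x = x^{k-1}$ and~$t = t_k$, once for~$y = y^k$ and once for~$y = x^k$.
    Subtracting the results, we get
    \[
        \norm{w^{k-1} - z}^2 - \norm{w^k - z}^2 = 2 t_k h_k(z) - 2 t_k (t_k - 1) \delta_k.
    \]
    We sum this over~$k = 1, \dots, p$.
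    Since~$\sum_{k=1}^p t_k \sum_{r=k+1}^p \delta_r = \sum_{r=1}^p S_{r-1} \delta_r$ and~$S_{r-1} - t_r(t_r - 1) = B_r$, it follows that
    \[
        \norm{x^0 - z}^2 - \norm{w^p - z}^2 = 2 \sum_{k=1}^p t_k E_{k,p}(z) + 2 \sum_{r=1}^p B_r \delta_r.
    \]
    Finally, Lemma~\ref{lem:t}~(ii) gives
    \[
        2 \sum_{r=1}^p B_r \delta_r = B_p \norm{v^p}^2 + \sum_{r=1}^{p-1} (B_r - \gamma_r^2 B_{r+1}) \norm{v^r}^2 \ge B_p \norm{v^p}^2. \qedhere
    \]
\end{proof}

Combining this lemma with~\eqref{eq:slack}, we obtain
\begin{equation} \label{eq:rate}
    \frac{2 S_p}{\ell} \sigma_p(z) + \norm{w^p - z}^2 \le \norm{x^0 - z}^2 \quad \text{for all } z \in \dom F.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}~(i)]
    Lemma~\ref{lem:step} and~\eqref{eq:sum delta} show that all iterates lie in~$\level_F(F(x^0))$.
    So, for any~$p \ge 1$ and~$R' > R$, Assumption~\ref{asm:bound} provides~$z$ with~$\sigma_p(z) \ge 0$ and~$\norm{z - x^0}^2 \le R'$.
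    By~\eqref{eq:rate}, $\norm{w^p - x^0} \le 2 \norm{z - x^0} \le 2\sqrt{R'}$.
    Let~$R' \to R$, and note from~\eqref{eq:average} that each~$x^k$ is a convex combination of~$w^0, \dots, w^k$.
\end{proof}

We now come to the key estimate.
The length of the trajectory up to time~$p$ may be much larger than its diameter, but its variation in the direction of a later increment is always controlled.

\begin{lemma} \label{lem:key}
    For all~$q \ge p \ge 0$, we have
    \[
        \sum_{k=1}^p \abs{\innerp{x^k - x^{k-1}}{x^q - x^p}} \le \innerp{x^p - x^0}{x^q - x^0}.
    \]
\end{lemma}
\begin{proof}
    We may assume~$p \ge 1$.
    Let~$d \coloneqq x^q - x^p$ and~$1 \le k \le p$.
    As~$h_k$ is affine with gradient~$x^k - y^k$, the first equality in~\eqref{eq:w diff} gives
    \[
        \innerp{w^k - w^{k-1}}{d} = t_k [h_k(x^q) - h_k(x^p)] = t_k \Bigl[ E_{k,q}(x^q) - E_{k,p}(x^p) + \sum_{r=p+1}^q \delta_r \Bigr].
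    \]
    By~\eqref{eq:sum delta} and~\eqref{eq:slack}, this is at least~$-c_k$, where
    \[
        c_k \coloneqq t_k \left[ E_{k,p}(x^p) + \tfrac{1}{2} \gamma_p^2 \norm{v^p}^2 \right] \ge 0.
    \]
    Since~$w^p - x^p = (t_p - 1) v^p$, Lemma~\ref{lem:energy} with~$z = x^p$ and Lemma~\ref{lem:t}~(iii) imply
    \begin{equation} \label{eq:sum c}
        2 \sum_{k=1}^p c_k \le \norm{x^p - x^0}^2 - \left[ (t_p - 1)^2 + B_p - \gamma_p^2 S_p \right] \norm{v^p}^2 \le \norm{x^p - x^0}^2.
    \end{equation}

    Next, put~$\alpha_k \coloneqq \innerp{v^k}{d}$ and~$\alpha_k^- \coloneqq \max(0, -\alpha_k)$.
    The second equality in~\eqref{eq:w diff} gives~$t_k \alpha_k \ge (t_{k-1} - 1) \alpha_{k-1} - c_k$, and hence
    \[
        t_k \alpha_k^- \le (t_{k-1} - 1) \alpha_{k-1}^- + c_k.
    \]
    Summing over~$k = 1, \dots, p$, we find that~$\sum_{k=1}^p \alpha_k^- + (t_p - 1) \alpha_p^- \le \sum_{k=1}^p c_k$.
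    With~\eqref{eq:sum c}, we conclude that
    \[
        \sum_{k=1}^p \abs{\alpha_k} = \sum_{k=1}^p \alpha_k + 2 \sum_{k=1}^p \alpha_k^- \le \innerp{x^p - x^0}{d} + \norm{x^p - x^0}^2 = \innerp{x^p - x^0}{x^q - x^0}. \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}~(ii)]
    We may assume that all~$d^j = x^{q_j} - x^{p_j}$ are nonzero.
    The increments~$d^i$ with~$i < j$ are sums of the steps~$v^k$ over disjoint subsets of~$\set{1, \dots, p_j}$.
    Thus, Lemma~\ref{lem:key} yields
    \begin{align*}
        \norm{d^j}^2 + 2 \sum_{i<j} \abs{\innerp{d^i}{d^j}}
        &\le \norm{x^{q_j} - x^{p_j}}^2 + 2 \innerp{x^{p_j} - x^0}{x^{q_j} - x^0} \\
        &= \norm{x^{p_j} - x^0}^2 + \norm{x^{q_j} - x^0}^2 \le 2D^2.
    \end{align*}
    Summing over~$j$ proves the first inequality in~\eqref{eq:main}.

    Let~$r_j \coloneqq \sum_{i=1}^N \abs{\innerp{d^i}{d^j}} > 0$.
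    From~$\abs{\lambda_i \lambda_j} \le (\lambda_i^2 + \lambda_j^2)/2$, we get~$\norm{\sum_j \lambda_j d^j}^2 \le \sum_j r_j \lambda_j^2$ for all~$\lambda \in \setR^N$.
    By~\eqref{eq:Bessel}, the vectors~$\zeta^j \coloneqq d^j/\sqrt{r_j}$ form a Bessel family.
    The Cauchy--Schwarz inequality then gives
    \[
        \sum_{j=1}^N \nu(d^j) = \sum_{j=1}^N \sqrt{r_j} \, \nu(\zeta^j) \le \Bigl( \sum_{j=1}^N r_j \Bigr)^{1/2} \pi_2(\nu) \le \sqrt{2N} \, \pi_2(\nu) D.
    \]
    If~$\nu(d^j) \ge \varepsilon$ for all~$j$, the left-hand side is at least~$N\varepsilon$, and the bound on~$J_\varepsilon(\nu)$ follows.
\end{proof}

Let us collect some consequences.
The first recovers the convergence of the iterates, and the others are quantitative.

\begin{corollary} \label{cor:main}
    Let~$\set{x^k}$, $D$, and~$\nu$ be as in Theorem~\ref{thm:upper}~(ii), and let~$\varepsilon > 0$.
    \begin{enumerate}
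        \item $\set{x^k}$ converges weakly to some~$x^\ast \in X^\ast$.
        \item Any disjoint increments satisfy, for all~$\rho > 2$,
        \[
            \sum_{j=1}^N \nu(d^j)^\rho \le \frac{\rho}{\rho - 2} \left( \sqrt{2} \, \pi_2(\nu) D \right)^\rho
            \quad \text{and} \quad
            \sum_{j=1}^N \nu(d^j)^2 \le 2 \pi_2(\nu)^2 D^2 (1 + \log N).
        \]
        \item For any integers~$0 \le k_0 < k_1 < \cdots$, at most~$2 \pi_2(\nu)^2 D^2/\varepsilon^2$ of the sets~$\set{x^k \mid k_{j-1} \le k \le k_j}$ have $\nu$-diameter~$\varepsilon$ or more.
        \item Let~$\Hil = \setR^n$.
        Declare the $i$-th coordinate active when~$\abs{x_i^k} \ge 2\varepsilon$ and inactive when~$\abs{x_i^k} \le \varepsilon$, and keep its status otherwise.
        Then the status changes at most~$1 + 2D^2/\varepsilon^2$ times.
        The final status is inactive if~$x_i^\ast = 0$, and active if~$\abs{x_i^\ast} > 2\varepsilon$.
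    \end{enumerate}
\end{corollary}
\begin{proof}
    (i): For every~$\xi$, the real sequence~$\innerp{\xi}{x^k}$ has finite jump numbers, so it converges.
    As~$\set{x^k}$ is bounded, it has a weak limit~$x^\ast$.
    Each~$F_i$ is weakly lower semicontinuous and~$S_p \ge p$, so~\eqref{eq:rate} gives~$\min_i [F_i(x^\ast) - F_i(z)] \le 0$ for all~$z \in \dom F$.

    (ii): By the jump bound, the $j$-th largest of the numbers~$\nu(d^1), \dots, \nu(d^N)$ is at most~$\sqrt{2/j} \, \pi_2(\nu) D$.
    It remains to sum the powers of these bounds.

    (iii), (iv): Each such set contains an $\varepsilon$-jump, and so does the interval between two consecutive changes of status.
    The last claim follows from~(i).
\end{proof}

\begin{remark}
    Suppose that~$\innerp{\xi}{x}$ is the prediction of a linear or kernel model for a random feature vector~$\xi$.
    The seminorm~$\nu(x) = (\mathbb{E} \innerp{\xi}{x}^2)^{1/2}$ satisfies~$\pi_2(\nu)^2 \le \mathbb{E} \norm{\xi}^2$.
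    Hence, for any loss that is $1$-Lipschitz in the prediction, the expected test loss along the run makes at most~$2 D^2 \mathbb{E} \norm{\xi}^2/\varepsilon^2$ jumps of size~$\varepsilon$.
    No relation between the test distribution and~$F$ is required.
\end{remark}

\section{Sharpness of the jump inequality} \label{sec:lower}
We now show that the bounds of Section~\ref{sec:upper} cannot be improved.
Throughout this section, $a \in [0, 1)$, $b \in [a^2/4, 1/4]$, and~$\ell > 0$ are arbitrary but fixed.
A \emph{$D$-instance} in~$\setR^n$ is a problem~\eqref{eq:MOP} with~$m = 1$, $g_1 = 0$, and~$L = \ell$, together with a point~$x^0$, such that all iterates of Algorithm~\ref{alg:main} and some minimizer lie within distance~$D$ of~$x^0$.
In particular, $R \le D^2$.
Repeating the objective gives the same iterates for any~$m$.

\begin{theorem} \label{thm:lower}
    There are absolute constants~$c, C > 0$ such that the following statements hold for all~$D, \varepsilon > 0$.
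    \begin{enumerate}
        \item Let~$\nu$ be a seminorm on~$\setR^{n_0}$, and let~$\zeta^1, \dots, \zeta^r \in \setR^{n_0}$ be a Bessel family.
        For some~$n \ge n_0$, there is a $D$-instance in~$\setR^n$ such that, with~$\nu$ applied to the first~$n_0$ coordinates,
        \[
            J_\varepsilon(\nu) \ge \frac{2D^2}{\varepsilon^2} \sum_{i=1}^r \nu(\zeta^i)^2 - 2r.
        \]
        \item Let~$W \coloneqq D^2/\varepsilon^2 \ge C$ and~$n \ge \exp(C\sqrt{\log W})$.
        There is a $D$-instance in~$\setR^n$ such that
        \[
            J_\varepsilon(\norm{\cdot}) \ge n W \exp\bigl(-C\sqrt{\log W}\bigr).
        \]
        \item For every~$N \ge 2$, there are a $D$-instance, a unit vector~$\xi$, and disjoint increments such that~$\sum_{j=1}^N \innerp{\xi}{d^j}^2 \ge c D^2 \log N$.
    \end{enumerate}
\end{theorem}

By part~(i) and Theorem~\ref{thm:upper}, the largest value of~$J_\varepsilon(\nu)$ over all $D$-instances of all dimensions is
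\[
    (2 - o(1)) \frac{\pi_2(\nu)^2 D^2}{\varepsilon^2} \quad \text{as } \varepsilon \to 0.
\]
For~$\nu(x) = \norm{Ax}$, we can take the right singular vectors of~$A$ as the Bessel family, and the worst case is then within~$2 \rank A$ of~$2 \norm{A}_{\mathrm{F}}^2 D^2/\varepsilon^2$ for every~$\varepsilon$.
Part~(i) uses coordinates that~$\nu$ does not see.
Part~(ii) says that the bound~$2nW$ remains sharp, up to a factor~$W^{o(1)}$, when all coordinates are observed.
Part~(iii) shows that the logarithm in Corollary~\ref{cor:main}~(ii) is necessary, so the jump inequality cannot be strengthened to a bound on the sum of squares.

All three parts come from one construction.
Call a continuous and piecewise~$C^1$ curve~$X$ from~$[0, T]$ to the unit sphere of a Euclidean space an \emph{admissible arc} if
\[
    s \mapsto \innerp{X(s)}{X(s')} \text{ is non-decreasing on } [0, s'] \text{ for every } s' \in [0, T].
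\]
This means that~$X$ is self-contracted.
\citet{Durand2018} showed that sufficiently regular, strongly self-contracted curves are gradient flow trajectories of convex functions.
We need an analogue for the discrete method with momentum, and we begin with polygons.

\begin{lemma} \label{lem:polygon}
    Let~$P^0, \dots, P^I \in \setR^n$ have nonzero edges~$u^j \coloneqq P^j - P^{j-1}$ satisfying
    \begin{equation} \label{eq:polygon}
        \innerp{u^j}{u^{j+1}} > 0 \quad \text{and} \quad \innerp{u^j}{P^i - P^j} \ge 0 \quad \text{for } 1 \le j < i \le I.
    \end{equation}
    Then there is a convex function~$f$ with an $\ell$-Lipschitz gradient, minimized at~$P^I$, with the following property.
    The iterates of Algorithm~\ref{alg:main} for~$F = f$ and~$x^0 = P^0$ lie in the convex hull of the~$P^j$, and~$\norm{x^{K_j} - P^j} \le \norm{u^j}$ for~$j = 1, \dots, I$ and some~$0 < K_1 < \dots < K_I$.
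\end{lemma}
\begin{proof}
    We first prescribe the trajectory and then find the function.
    Given integers~$0 = K_0 < K_1 < \dots < K_I$, we call the range~$K_{j-1} < k \le K_j$ \emph{stage~$j$}.
    Set~$w^0 = x^0 = P^0$,
    \[
        w^k \coloneqq P^{j-1} + \mu_j (S_k - S_{K_{j-1}}) u^j \ \text{ in stage } j, \qquad \mu_j \coloneqq \frac{1}{S_{K_j} - S_{K_{j-1}}},
    \]
    and~$w^k \coloneqq P^I$ for~$k > K_I$.
    Thus, $w^k$ runs along the polygon and~$w^{K_j} = P^j$.
    Define~$x^k$ by~\eqref{eq:average}, and~$y^k$ as in Algorithm~\ref{alg:main}.
    Then~$x^k$ stays in the convex hull of the vertices, whose diameter we denote by~$\Omega$.
    The identity~\eqref{eq:w diff} depends only on these definitions, and it gives
    \begin{equation} \label{eq:force}
        x^k - y^k = \mu_j u^j \ \text{ in stage } j, \qquad x^k = y^k \ \text{ for } k > K_I.
    \end{equation}

    \emph{Step 1: the end of a long stage.}
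    Fix~$K_1, \dots, K_{j-1}$.
    We claim that
    \begin{equation} \label{eq:limit}
        x^{K_j} \to P^j - \frac{1 - a}{2 - a} u^j \quad \text{as } K_j \to \infty.
    \end{equation}
    Write~$K \coloneqq K_{j-1}$ and~$S_k' \coloneqq S_k - S_K$.
    Let~$A_K \coloneqq 0$ and~$A_k \coloneqq (1 - 1/t_k) A_{k-1} + S_k'/t_k$ for~$k > K$.
    The ratios~$\rho_k \coloneqq A_k/S_k' \in [0, 1]$ do not depend on~$K_j$, and~\eqref{eq:average} gives
    \[
        x^{K_j} - P^{j-1} = \prod_{k=K+1}^{K_j} \left( 1 - \frac{1}{t_k} \right) (x^K - P^{j-1}) + \rho_{K_j} u^j.
    \]
    The product tends to zero because~$t_k \le k$.
    By Lemma~\ref{lem:t}~(i), $t_k \sim (1 - a)k/2$, and so~$t_k^2/S_k' \to 1 - a$.
    Hence,
    \[
        \rho_k = \left( 1 - \frac{1}{t_k} \right) \left( 1 - \frac{t_k}{S_k'} \right) \rho_{k-1} + \frac{1}{t_k}
        = \left( 1 - \frac{2 - a}{t_k} \right) \rho_{k-1} + \frac{1 + o(1)}{t_k}.
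    \]
    Since~$t_k \to \infty$ and~$\sum_k 1/t_k = \infty$, we get~$\rho_k \to 1/(2 - a)$, which proves~\eqref{eq:limit}.

    \emph{Step 2: choice of the stages.}
    Put~$\beta_j \coloneqq \innerp{u^j}{P^j - x^{K_j}}$ and~$\chi_j \coloneqq \beta_j/t_{K_j + 1}$.
    We have~$\mu_j \to 0$ as~$K_j \to \infty$.
    In view of~\eqref{eq:polygon} and~\eqref{eq:limit}, we can therefore choose~$K_1, K_2, \dots$ successively so large that
    \begin{gather}
        \norm{x^{K_j} - P^j} \le \norm{u^j}, \qquad \beta_j > 0, \qquad \innerp{u^{j+1}}{x^{K_j} - P^j} \le 0 \ \text{ if } j < I, \label{eq:choice1} \\
        \mu_j \norm{u^j} \Omega \le \mu_i \chi_i \quad \text{for all } i < j. \label{eq:choice2}
    \end{gather}

    \emph{Step 3: the function.}
    Define
    \[
        \phi_j(x) \coloneqq \mu_j \left[ \innerp{u^j}{P^j - x} - (\beta_j - \chi_j) \right] \quad \text{and} \quad g \coloneqq \ell \max(0, \phi_1, \dots, \phi_I).
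    \]
    As~$\beta_j - \chi_j \ge 0$, we have~$\phi_j(x^k) \le \mu_j \norm{u^j} \Omega$ for all~$k$.
    Moreover, \eqref{eq:polygon} gives~$g(P^I) = 0$, so~$P^I$ minimizes~$g$.

    By~\eqref{eq:choice1}, or by~$x^0 = w^0$ if~$j = 1$, the inequality~$\innerp{u^j}{x^k} \le \innerp{u^j}{w^k}$ holds at~$k = K_{j-1}$.
    Since~$\innerp{u^j}{w^k}$ increases during stage~$j$, induction with~\eqref{eq:average} shows that~$\innerp{u^j}{x^{k-1}} \le \innerp{u^j}{x^k} \le \innerp{u^j}{w^k}$ throughout that stage.
    Consequently,
    \begin{equation} \label{eq:during}
        \phi_j(x^k) \ge \phi_j(x^{K_j}) = \mu_j \chi_j > 0 \quad \text{in stage } j.
    \end{equation}
    For~$k > K_j$, we have~$\innerp{u^j}{P^j - w^k} \le 0$ by~\eqref{eq:polygon}.
    Then~\eqref{eq:average} gives
    \[
        \innerp{u^j}{P^j - x^k} \le \beta_j \prod_{r=K_j+1}^k \left( 1 - \frac{1}{t_r} \right) \le \beta_j - \chi_j,
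    \]
    that is, $\phi_j(x^k) \le 0$.
    Together with~\eqref{eq:choice2} and~\eqref{eq:during}, this shows that the maximum defining~$g(x^k)$ is attained by~$\phi_j$ in stage~$j$, and by~$0$ for~$k > K_I$.
    By~\eqref{eq:force}, we obtain~$\ell (y^k - x^k) \in \partial g(x^k)$ for all~$k \ge 1$.

    Finally, let~$f(y) \coloneqq \min_x [g(x) + \ell \norm{x - y}^2/2]$ be the Moreau envelope of~$g$.
    It is convex, has an $\ell$-Lipschitz gradient, and has the same minimizers as~$g$.
    The inclusion above says that~$x^k = y^k - \nabla f(y^k)/\ell$, which is the update of Algorithm~\ref{alg:main} for~$F = f$.
\end{proof}

One extra coordinate lets us pass from polygons to arcs.

\begin{lemma} \label{lem:arc}
    Let~$X \colon [0, T] \to \setR^{n-1}$ be an admissible arc, let~$\eta > 0$, and put~$D \coloneqq \eta + \max_s \norm{X(s) - X(0)}$.
    Then there are a $D$-instance in~$\setR^n$ and a non-decreasing integer-valued map~$s \mapsto k(s)$ such that~$\norm{x^{k(s)} - (X(s), 0)} \le \eta$ for all~$s \in [0, T]$.
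\end{lemma}
\begin{proof}
    Let~$\Lambda$ be a Lipschitz constant of~$X$, and set~$\theta \coloneqq \eta/(2T)$.
    At a breakpoint~$s$, the function~$s' \mapsto \innerp{X'(s-)}{X(s')}$ is nonnegative for~$s' \ge s$ and vanishes at~$s' = s$.
    Thus, $\innerp{X'(s-)}{X'(s+)} \ge 0$.
    As~$X'$ is uniformly continuous on each piece, there is~$s_0 > 0$ such that~$\innerp{X'(s)}{X'(s')} > -\theta^2$ whenever~$\abs{s - s'} \le 2s_0$ and both derivatives exist.

    Take~$\tau \coloneqq T/I \le s_0$ with a large integer~$I$, and let~$X^j \coloneqq X(j\tau)$ and~$P^j \coloneqq (X^j, \theta j \tau)$.
    If~$0 < (i - j)\tau \le s_0$, integration gives~$\innerp{u^j}{u^i} > 0$.
    This proves~\eqref{eq:polygon} for such pairs.
    If~$(i - j)\tau > s_0$, admissibility gives~$\innerp{X^j - X^{j-1}}{X^i} \ge 0$, while~$\innerp{X^j - X^{j-1}}{X^j} = \norm{X^j - X^{j-1}}^2/2$.
    Therefore,
    \[
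        \innerp{u^j}{P^i - P^j} \ge -\frac{\Lambda^2 \tau^2}{2} + \theta^2 \tau s_0 \ge 0
    \]
    for small~$\tau$.
    So Lemma~\ref{lem:polygon} applies, and it yields a $D$-instance because~$\norm{P^j - P^0} \le D$.
    With~$k(s) \coloneqq K_{\lceil s/\tau \rceil}$, the distance from~$x^{k(s)}$ to~$(X(s), 0)$ is at most~$(2\Lambda + \theta)\tau + \eta/2$, which is at most~$\eta$ for small~$\tau$.
\end{proof}

Replacing~$f$ by~$\lambda^2 f(\cdot/\lambda)$ and~$x^0$ by~$\lambda x^0$ multiplies all iterates by~$\lambda > 0$ and preserves~$\ell$.
Thus, we only need to find suitable arcs.
The first one passes through an orthonormal sequence, as in the example of \citet{Hundal2004}; we position it by Naimark's dilation of a Bessel family.

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(i)]
    Let~$N_i$ be the largest integer strictly less than~$2D^2 \nu(\zeta^i)^2/\varepsilon^2$.
    It suffices to produce~$\sum_i (N_i - 1)$ jumps, so we may discard the indices with~$N_i \le 1$ and assume that some index remains.
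    List the vectors
    \[
        (-1)^l \zeta^i/\sqrt{N_i}, \qquad l = 1, \dots, N_i,
    \]
    one block~$i$ after another, as~$\omega^1, \dots, \omega^M$.
    They form a Bessel family, so their Gram matrix~$\Gamma$ has eigenvalues at most one.
    Hence~$\mathrm{Id} - \Gamma$ is the Gram matrix of some~$\tilde\omega^1, \dots, \tilde\omega^M \in \setR^M$, and the vectors~$e^j \coloneqq (\omega^j, \tilde\omega^j)$ are orthonormal.

    Join each~$e^j$ to~$e^{j+1}$ by a quarter circle.
    The resulting arc~$X$ is admissible: $\innerp{X(s)}{X(s')}$ vanishes until~$s$ enters the quarter circle preceding that of~$s'$, and it is non-decreasing from there up to~$s'$.
    Moreover, $\norm{X(s) - X(0)} \le \sqrt{2}$.
    Within block~$i$, each of the~$N_i - 1$ differences~$e^{j+1} - e^j$ has seminorm~$2\nu(\zeta^i)/\sqrt{N_i}$.
    Apply Lemma~\ref{lem:arc} and rescale by~$D/(\sqrt{2} + \eta)$.
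    As~$\eta \to 0$, the seminorms of the corresponding increments of~$\set{x^k}$ tend to~$\sqrt{2} D \nu(\zeta^i)/\sqrt{N_i} > \varepsilon$.
    Any sufficiently small~$\eta$ proves the claim.
\end{proof}

For part~(ii), we need an arc with almost as many jumps in far fewer dimensions.
We use a Weierstrass-type sum built from the Fej\'er kernel.

\begin{lemma} \label{lem:Fejer}
    Let~$M \ge 2$ and~$Q \ge 1$ be integers.
    There is a smooth curve~$Y$ from~$[0, 1/2]$ to the unit sphere of~$\setR^{2Q(M-1)+1}$ such that~$\innerp{Y(s)}{Y(s')} = \kappa(\abs{s - s'})$, where~$\kappa$ is nonnegative and non-increasing on~$[0, 1/2]$, and
    \[
        \norm{Y(s) - Y(s')}^2 \ge \frac{1}{4} (20M)^{-Q} \quad \text{when } \abs{s - s'} = \tau_0 \coloneqq \frac{1}{2} M^{-Q}.
    \]
\end{lemma}
\begin{proof}
    For~$0 \le l < Q$ and~$1 \le j < M$, let~$A_{l,j} \coloneqq (20M)^{-l} (1 - j/M)/j^2$.
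    Their sum~$A$ is at most~$(40/39)\pi^2/6 < 2$.
    Let~$2Y(s)$ have the coordinates~$\sqrt{4 - A}$, $\sqrt{A_{l,j}} \cos(jM^l s)$, and~$\sqrt{A_{l,j}} \sin(jM^l s)$.
    Then
    \[
        \kappa(\tau) = 1 - \frac{1}{4} \sum_{l,j} A_{l,j} \left( 1 - \cos(jM^l \tau) \right) \ge 0,
    \]
    and
    \begin{equation} \label{eq:kappa}
        -4\kappa'(\tau) = \sum_{l=0}^{Q-1} 20^{-l} \Psi(M^l \tau), \quad \text{where} \quad \Psi(x) \coloneqq \sum_{j=1}^{M-1} \left( 1 - \frac{j}{M} \right) \frac{\sin jx}{j}.
    \end{equation}
    We have~$2\Psi(x) = \int_0^x \Phi - x$, where~$\Phi(x) = \sin^2(Mx/2)/(M \sin^2(x/2))$ is the Fej\'er kernel.
    Since~$\Phi \ge 0$, $\int_0^\pi \Phi = \pi$, and~$\Psi$ is odd and $2\pi$-periodic, we get~$\abs{\Psi} \le \pi/2$.
    The inequality~$\sin y \ge 23y/24$ on~$[0, 1/2]$ gives~$\Phi \ge 0.9M$ on~$[0, 1/M]$.
    Also, $x \le \min(Mx, 1)/2$ on~$[0, 1/2]$.
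    Therefore,
    \begin{equation} \label{eq:Psi}
        \Psi(x) \ge \frac{1}{5} \min(Mx, 1) \quad \text{for } x \in [0, 1/2].
    \end{equation}

    Given~$\tau \in [0, 1/2]$, let~$l \le Q - 1$ be the largest index with~$M^l \tau \le 1/2$.
    By~\eqref{eq:Psi}, the terms of the first sum in~\eqref{eq:kappa} up to index~$l$ are nonnegative.
    If~$l < Q - 1$, then~$M^{l+1} \tau > 1/2$, so the term of index~$l$ is at least~$20^{-l}/10$.
    The later terms have total absolute value at most~$20^{-l} \pi/38 < 20^{-l}/10$.
    Hence~$\kappa'(\tau) \le 0$.

    For~$\tau \le \tau_0$, all terms are nonnegative and the last one is at least~$20^{1-Q} M^Q \tau/5$.
    Integrating, we obtain~$2(1 - \kappa(\tau_0)) \ge 20^{-Q} M^Q \tau_0^2 = (20M)^{-Q}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(ii)]
    Choose~$Q \coloneqq \lceil \sqrt{\log W} \rceil$ and~$M \coloneqq \lfloor (W/64)^{1/Q}/20 \rfloor$.
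    If~$C$ is large, then
    \[
        2 \le M \le \exp\bigl(\sqrt{\log W}\bigr), \qquad 64(20M)^Q \le W \le 64(40M)^Q, \qquad n \ge 2QM.
    \]
    We concatenate~$G \coloneqq \lfloor n/(2QM) \rfloor$ copies of the curve~$Y$ from Lemma~\ref{lem:Fejer}.
    Each new copy is the image of~$Y$ under a linear isometry that sends~$Y(0)$ to the endpoint of the previous copy, and sends the orthogonal complement of~$Y(0)$ to coordinates not used before.
    The resulting curve~$X$ uses~$1 + 2GQ(M - 1) \le n - 1$ coordinates.

    Consider a point of a copy later than the $i$-th.
    Its projection onto the coordinates used by the first~$i$ copies is a multiple of the endpoint of the $i$-th copy.
    The multiplier is a product of values of~$\kappa$, and is thus nonnegative.
    As~$\kappa$ is nonnegative and non-increasing, it follows that~$X$ is admissible and that~$\norm{X(s) - X(0)} \le \sqrt{2}$.

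    The arc~$X$ has~$GM^Q$ consecutive increments of norm at least~$(20M)^{-Q/2}/2$.
    Apply Lemma~\ref{lem:arc} with~$\eta = (20M)^{-Q/2}/8$ and rescale by~$D/2$.
    We obtain a $D$-instance with~$GM^Q$ disjoint increments of norm at least~$D(20M)^{-Q/2}/8 \ge \varepsilon$.
    For large~$C$, their number satisfies
    \[
        GM^Q \ge \frac{n}{4QM} \cdot \frac{W}{64 \cdot 40^Q} \ge nW \exp\bigl(-C\sqrt{\log W}\bigr). \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(iii)]
    Let~$\xi, e^0, \dots, e^{N+1}$ be orthonormal.
    Define a piecewise linear curve~$Z$ on~$[0, N]$ by
    \[
        Z(0) = 8e^0, \qquad Z'(s) = e^j + e^{j+1} + \frac{(-1)^j}{2} \xi \quad \text{for } s \in (j - 1, j),
    \]
    and set~$X \coloneqq Z/\norm{Z}$.
    To check admissibility, fix~$s \in (j - 1, j)$ and~$s' > s$, and write~$\Delta \coloneqq Z(s') - Z(s)$ and~$\mu \coloneqq \min(1, s' - s)$.
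    The function~$\innerp{Z'(s)}{Z'(\cdot)}$ equals~$9/4$ on~$(s, j)$ and~$3/4$ on~$(j, j + 1)$.
    On the following unit intervals, it equals~$1/4, -1/4, 1/4, \dots$.
    Hence~$\innerp{Z'(s)}{\Delta} \ge 3\mu/4$.

    The only directions in which both~$Z(s)$ and~$\Delta$ can have nonzero coordinates are~$e^j$, $e^{j+1}$, and~$\xi$.
    In absolute value, these coordinates are at most~$2, 2, 1/2$ for~$Z(s)$, and at most~$2\mu, 2\mu, \mu/2$ for~$\Delta$.
    Thus, $\abs{\innerp{Z(s)}{\Delta}} \le 9\mu$ and~$\abs{\innerp{Z(s)}{Z'(s)}} \le 5$.
    Since~$\norm{Z(s)}^2 \ge 64$, we get
    \begin{align*}
        \norm{Z(s)}^3 \norm{Z(s')} \innerp{X'(s)}{X(s')}
        &= \norm{Z(s)}^2 \innerp{Z'(s)}{\Delta} - \innerp{Z(s)}{Z'(s)} \innerp{Z(s)}{\Delta} \\
        &\ge 48\mu - 45\mu > 0,
    \end{align*}
    and so~$X$ is admissible.

    Now, $\innerp{\xi}{Z(j)}$ is~$0$ for even~$j$ and~$-1/2$ for odd~$j$, while~$\norm{Z(j)}^2 \le 73j$ for~$j \ge 1$.
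    Therefore,
    \[
        \sum_{j=1}^N \innerp{\xi}{X(j) - X(j - 1)}^2 \ge \sum_{j \le N, \ j \text{ odd}} \frac{1}{292j} \ge \frac{\log N}{584}.
    \]
    Applying Lemma~\ref{lem:arc} with a small~$\eta$ and rescaling by~$D/3$ completes the proof.
\end{proof}

\section{Conclusion} \label{sec:conclusion}
We have given a quantitative form to the convergence of the iterates of FISTA, for any number of objectives and for the whole family of momentum factors of \citet{Tanabe2022}.
In any seminorm~$\nu$, the iterates make at most~$2\pi_2(\nu)^2 D^2/\varepsilon^2$ jumps of size~$\varepsilon$.
For seminorms of finitely many coordinates, this bound is asymptotically attained by smooth single-objective problems, whichever accelerating factor is chosen.

Some questions remain.
When all~$n$ coordinates are observed, our bounds differ by a factor~$\exp(O(\sqrt{\log(D/\varepsilon)}))$, and the lower bound does not address fixed~$n$ with~$\varepsilon \to 0$.
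The leading constant is exact in terms of~$D$, but in terms of~$R$ we have only located it between~$2$ and~$8$.
It would also be useful to know whether Lemma~\ref{lem:key} has a counterpart for backtracking or for inexactly solved subproblems.

\end{document}
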